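# A hypergraph planted clique barrier for row-sparse and low-rank matrix recovery from rank-one measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $M\times N$ matrices of rank $k$ with $s$ nonzero rows from Gaussian rank-one measurements. Assuming the partite hypergraph planted clique conjecture and $M\ge s^2$, we show that polynomial-time recovery requires
$$k(s+N)+\min\{k^2N,\ s\sqrt N\}$$
measurements, up to a factor $(MN)^\varepsilon$. This holds already at noise level $\exp(-(MN)^c)$ with $c=c(\varepsilon)>0$, and even if the estimate only has to be correlated with the solution. A thresholding method attains the bound up to logarithms. Under the same conjecture and at the same noise level, we obtain a corresponding lower bound for blind demixing with channels that are sparse in large Gaussian dictionaries.

## 1 Introduction

Sparse vectors and low-rank matrices can both be recovered efficiently from about as many random measurements as they have degrees of freedom. Bilinear problems lead to matrices that have both structures at once. For example, blind deconvolution of a message and a sparse channel can be lifted to the recovery of a row-sparse matrix of rank one [1, 6], and simultaneous transmissions produce higher ranks. In these applications the measurement matrices themselves have rank one.

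To fix the setting, let $\mathcal M_{k,s}$ be the set of matrices in $\mathbb R^{M\times N}$ with rank at most $k$ and at most $s$ nonzero rows, where $k\le\min(s,N)$ and $s\le M$. We wish to recover $X\in\mathcal M_{k,s}$ from
$$y_p=a_p^\top Xb_p+\sigma z_p,\qquad p=1,\dots,m.\tag{1.1}$$
Here $a_p\in\mathbb R^M$, $b_p\in\mathbb R^N$ and $z_p\in\mathbb R$ are independent and standard Gaussian, and $a_p,b_p$ are known.

Without a limit on computation, order $k(s+N)+s\log(eM/s)$ measurements suffice for stable recovery. This follows from the restricted uniform boundedness property of Cai and Zhang [4] and a union bound over the row supports.

Efficient methods are less well understood. Combining the convex penalties of the two structures does not substantially improve on using the better one [18]. The near-optimal guarantees for sparse power factorization [14] and reweighted least squares [13] need a good starting point or a special signal. The global guarantee for sparse blind deconvolution in [7] involves the product of the sizes of the two factors.

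Eisenmann, Krahmer, Pfeffer and Uschmajew [6] proposed variants of iterative hard thresholding (IHT) on $\mathcal M_{k,s}$ and proved local convergence. They singled out rank-one measurements as the case in which their Riemannian variant is cheapest, and they observed near-optimal recovery in experiments. They left open whether efficient recovery from a near-minimal number of measurements is possible without an initialization; see also [8].

Computational barriers in sparse estimation are commonly derived from planted clique problems, following Berthet and Rigollet [2]. The results closest to ours are those of Brennan and Bresler [3] on mixtures of sparse regressions and of Lou, Bresler and Pananjady [15] on sparse phase retrieval. They concern a sparse vector at vanishing signal-to-noise ratio. We are not aware of an earlier computational lower bound for (1.1) that exceeds the number of measurements needed for identification.

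#### Contribution and outline

Throughout we write
$$\nu=MN,\qquad m_*=k(s+N)+\min\{k^2N,\ s\sqrt N\}.$$
Our main result is Theorem 3.2. It assumes the partite hypergraph planted clique conjecture of [3] and $M\ge s^2$. It states that with $m\le\nu^{-\varepsilon}m_*$ and $\sigma=\exp(-\nu^c)$, no polynomial-time algorithm achieves constant correlation with every $X\in\mathcal M_{k,s}$ of norm about one. Conversely, $m_*$ measurements suffice up to logarithms.

Under these assumptions, the question of [6] therefore has a negative answer for stable recovery from (1.1) at growing rank, and the size of the gap is determined up to $\nu^\varepsilon$ for every rank. For $N=s$ the orders of magnitude are as follows.

| Rank | Degrees of freedom | $m_*$ |
|---|---|---|
| $k\le s^{1/4}$ | $ks$ | $k^2s$ |
| $s^{1/4}\le k\le s^{1/2}$ | $ks$ | $s^{3/2}$ |
| $k\ge s^{1/2}$ | $ks$ | $ks$ |

Section 2 contains the upper bound. It combines familiar devices and serves to show that the lower bound is sharp.

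Section 3 proves the lower bound in two stages. We first turn a hypergraph into very noisy measurements of one rank-one component. We then superimpose $k$ components with decaying weights, so that the later components supply the noise for the earlier ones. A difficulty specific to (1.1) is that the magnitudes $|y_p|$ depend visibly on $b_p$, so the data cannot be compared with pure noise. We keep this dependence and hide only the dependence on $a_p$.

Section 4 treats blind demixing.

## 2 Recovery by thresholding

As in [6], let $\mathbf H_s$ keep the $s$ rows of largest norm, let $\mathbf T_k$ be a best rank-$k$ approximation, and put $\mathbf P_{k,s}=\mathbf T_k\circ\mathbf H_s$. By [6, Prop. 2.2], this map takes values in $\mathcal M_{k,s}$ and satisfies
$$\|Z-\mathbf P_{k,s}(Z)\|_F\le\sqrt2\,\|Z-X\|_F\qquad\text{for all }X\in\mathcal M_{k,s}.\tag{2.1}$$
We write $Z_i$ for the $i$-th row of $Z$, $Z_S$ for $Z$ with the rows outside $S$ set to zero, and $\|\cdot\|$ for the Euclidean or spectral norm. In this section $C$ denotes absolute constants.

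### 2.1 Projection of a perturbed matrix

Row selection tolerates a large perturbation if the rows of the perturbation have nearly equal norms.

**Lemma 2.1.** *Let $X\in\mathcal M_{k,s}$ and $Z=X+\Delta$. Put*
$$\omega=\sqrt{2k}\max_{|S|=s}\|\Delta_S\|,\qquad h=\max_{i,j}\big(\|\Delta_i\|^2-\|\Delta_j\|^2\big).$$
*Then $\|\mathbf P_{k,s}(Z)-X\|_F\le4\omega+\sqrt{sh}$.*

*Proof.* Let $S$ be a set of $s$ rows containing the support of $X$, and let $T$ be the set selected by $\mathbf H_s$. Since $|S\setminus T|=|T\setminus S|$,
$$\|Z_{S\setminus T}\|_F^2\le\|Z_{T\setminus S}\|_F^2=\|\Delta_{T\setminus S}\|_F^2\le\|\Delta_{S\setminus T}\|_F^2+sh.$$
Expanding the left side shows that $t=\|X-X_T\|_F$ satisfies $t^2-2\omega t\le sh$. Hence $t\le2\omega+\sqrt{sh}$.

The matrix $Y=\mathbf T_k(Z_T)$ is at least as close to $Z_T$ as $X_T$ is, and $Y-X_T$ has rank at most $2k$. Therefore
$$\|Y-X_T\|_F^2\le2\langle\Delta_T,Y-X_T\rangle_F\le2\omega\|Y-X_T\|_F.$$
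The triangle inequality completes the proof. ∎

### 2.2 A single step

From the data (1.1) we form
$$Z=\frac1m\sum_py_pa_pb_p^\top,\qquad\Sigma=\frac1m\sum_py_p^2b_pb_p^\top,\qquad\hat X=\mathbf P_{k,s}(Z\Pi).\tag{2.2}$$
If $s\sqrt N\le k^2N$ we take $\Pi=I$, which gives the starting point used in [6]. Otherwise $\Pi$ projects onto $k$ leading eigenvectors of $\Sigma$. Selection by row norms goes back to [11]. Estimating one factor from the magnitudes of the data, as in phase retrieval, is used in [5, 19].

**Proposition 2.2.** *Let $X\in\mathcal M_{k,s}$, $m\ge m_*$ and $\Lambda=\log(2m\nu)$. Then*
$$\mathbb E\|\hat X-X\|_F\le C\Lambda^3(m_*/m)^{1/4}\big(\|X\|_F^2+\sigma^2\big)^{1/2}.$$

*Proof.* By homogeneity let $\|X\|_F^2+\sigma^2=1$. Then $\|y_p\|_{L^q}\le Cq$ for $q\ge1$, and $\mathbb E\Sigma=I+2X^\top X$.

For independent centered symmetric $N\times N$ matrices $S_p$, [20, Thm. I] gives
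$$\mathbb E\Big\|\sum_pS_p\Big\|\le C\sqrt\Lambda\,\Big\|\sum_p\mathbb ES_p^2\Big\|^{1/2}+C\Lambda\Big(\mathbb E\max_p\|S_p\|^2\Big)^{1/2}.$$
Take the centered summands of $\Sigma$. By Hölder's inequality, the two square roots involving $S_p$ on the right are at most $C\sqrt{N/m}$ and $C\Lambda^3N/m$. Thus
$$\mathbb E\|\Sigma-\mathbb E\Sigma\|\le C\Lambda^4\sqrt{N/m}.\tag{2.3}$$

If $\Pi\ne I$, let $\Pi_*$ be an orthogonal projection of rank $k$ with $X\Pi_*=X$. Since $\operatorname{tr}(\Sigma\Pi)\ge\operatorname{tr}(\Sigma\Pi_*)$,
$$2\|X-X\Pi\|_F^2=\operatorname{tr}\big((\mathbb E\Sigma)(\Pi_*-\Pi)\big)\le2k\|\Sigma-\mathbb E\Sigma\|.$$
In this case $k^2N\le m_*$. Hence in both cases $\mathbb E\|X-X\Pi\|_F\le C\Lambda^2(m_*/m)^{1/4}$.

Next let $e_p=Xb_p/\|Xb_p\|$, with $e_p=0$ if $X=0$. Let $\alpha_p=\langle a_p,e_p\rangle$, and let $\alpha_p'$ be new standard Gaussian variables. The vectors $g_p=a_p-(\alpha_p-\alpha_p')e_p$ are standard Gaussian and independent of all $b_p$ and $y_p$. We have $Z\Pi=X'\Pi+\Delta$ with
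$$X'=\frac1m\sum_py_p(\alpha_p-\alpha_p')e_pb_p^\top,\qquad\Delta=\frac1m\sum_py_pg_pb_p^\top\Pi.$$
The columns of $X'$ lie in the range of $X$, so $X'\Pi\in\mathcal M_{k,s}$. Moreover, $X'$ is an average of independent terms with mean $X$, which gives $\mathbb E\|X'-X\|_F^2\le CN/m$.

Given all $b_p$ and $y_p$, the rows of $\Delta$ are independent with law $\mathcal N(0,\Pi\Sigma\Pi/m)$. Put $\tau^2=\|\Sigma\|/m$ and $d=\operatorname{rank}\Pi$. The Gaussian spectral norm bound and Bernstein's inequality, with union bounds over supports and rows, bound the conditional expectations of $\omega$ and $h$ by
$$C\tau\sqrt{\Lambda k(s+N)}\qquad\text{and}\qquad C\tau^2\Lambda\sqrt d.$$
Finally, $s\sqrt d\le m_*$, and $\mathbb E\tau\le C\Lambda^2/\sqrt m$ by (2.3). We apply Lemma 2.1 to $X'\Pi+\Delta$ and add the three errors. ∎

### 2.3 Convergence

**Algorithm 1.** Set $X_0=0$. For $\ell=0,1,\dots$:

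1. Take $m_1$ new measurements and form the residuals $y_p-a_p^\top X_\ell b_p$.
2. Compute $E_\ell$ from the residuals by (2.2), with rank $\min(2k,N,M)$ and sparsity $\min(2s,M)$.
3. Set $X_{\ell+1}=\mathbf P_{k,s}(X_\ell+E_\ell)$.

**Corollary 2.3.** *Let $m_1=\lceil Cm_*\log^{12}(2\nu)\rceil$ with $C$ sufficiently large. For every $X\in\mathcal M_{k,s}$ and $\sigma\ge0$,*
$$\mathbb E\|X_\ell-X\|_F\le2^{-\ell}\|X\|_F+\sigma.$$

*Proof.* By (2.1), $\|X_{\ell+1}-X\|_F\le(1+\sqrt2)\|E_\ell-(X-X_\ell)\|_F$. By Proposition 2.2, the expectation of the right side given $X_\ell$ is at most $\frac12(\|X-X_\ell\|_F+\sigma)$. The claim follows by induction. ∎

## 3 The lower bound

### 3.1 Assumption and statement

Split $n$ vertices into $\kappa$ known parts of equal size. In the *null* model, every set of $r$ vertices is a hyperedge independently with probability $1/2$. In the *planted* model we also choose one uniformly random vertex from each part, and all $r$-subsets of this *clique* become hyperedges.

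**Conjecture 3.1** (partite hypergraph planted clique). *For fixed $r\ge2$ and $\gamma>0$, no randomized polynomial-time test distinguishes these models with total error tending to zero along a sequence with $n\to\infty$ and $\kappa\le n^{1/2-\gamma}$.*

This is the partite hypergraph assumption of [3, Conj. 2.3], with a polynomial margin below $\sqrt n$. As in [16], it is stated along arbitrary sequences of sizes.

For an estimate $\hat X$ we write $\tilde X=\hat X/\|\hat X\|_F$, with $\tilde X=0$ if $\hat X=0$, and we set $\cos(\hat X,X)=\langle\tilde X,X\rangle_F/\|X\|_F$.

**Theorem 3.2.** *Assume Conjecture 3.1. For every $\varepsilon>0$ there is $c>0$ with the following property. Fix a randomized polynomial-time algorithm and $\delta>0$. If $\nu$ is sufficiently large and*
$$M\ge s^2,\qquad m\le\nu^{-\varepsilon}m_*,\qquad\sigma=\exp(-\nu^c),$$
*then there is $X\in\mathcal M_{k,s}$ with $\frac12\le\|X\|_F\le2$ for which the output $\hat X$ on the data (1.1) satisfies $\mathbb E\cos(\hat X,X)\le\delta$.*

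The algorithm knows $k$ and $s$, and $X$ is fixed before the measurements are drawn. Real inputs are rounded to polynomially many bits. As usual, we describe the reduction with exact real numbers. The inputs it passes to the algorithm have densities bounded by $\exp(\mathrm{poly}(\nu))$, so polynomial working precision suffices; compare [17].

We fix the following quantities for the rest of the section. Let
$$q=\lceil20/\varepsilon\rceil,\qquad J=30q,\qquad c=1/(2q).$$
Let $n$ be a large power of two, let $\kappa$ be the largest power of two not exceeding $n^{1/2-1/(4J)}$, and put $\mu=1/\log n$. Then, for $1\le j\le J$,
$$\kappa\ge n^{1/4},\qquad\mu\kappa^{j/2}\ge n^{(j-1)/4},\qquad(n/\kappa^2)^j\le n.\tag{3.1}$$
A quantity is *negligible* if it is eventually smaller than every inverse power of $n$. Errors between distributions are measured in total variation.

### 3.2 Three sampling lemmas

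We use hypergraphs with $r=J+1$ and with $\kappa+h_0$ parts of size $n/\kappa$, where $h_0=8rJ^J$. Conjecture 3.1 applies to them with $\gamma=1/(8J)$.

The first $\kappa$ parts form the set $[n]$, and $K\subset[n]$ denotes the clique vertices in them. A *guess* is a choice of one vertex in each of the other $h_0$ parts. There are polynomially many guesses, and in the planted model one of them is *correct*, meaning that it consists of clique vertices.

The first lemma follows the completion of hypergraphs to tensors in [3] and the conversion of bits to Gaussians in [17].

**Lemma 3.3.** *From the hypergraph and a guess, one can compute in polynomial time up to eight arrays, each indexed by $[n]^j$ for a prescribed $j\le J$, with the following laws.*

1. *In the null model, all entries are independent and standard Gaussian.*
2. *In the planted model with the correct guess, given $K$ and up to negligible error, all entries are independent Gaussians of variance one. Their mean is $\mu$ on $K^j$ and zero elsewhere.*

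*Proof.* An entry with index $(i_1,\dots,i_j)$ is determined by the set $I=\{i_1,\dots,i_j\}$ and its *type*. The type records the array and the position of each index in the increasing order of $I$. There are at most $8J^J$ types, so each can be given its own group of $r$ guessed vertices.

Assign to the entry the $r$-set consisting of $I$ and the first $r-|I|\ge1$ vertices of this group. Different entries receive different sets. For the correct guess, the set lies in the clique exactly when $I\subset K$.

Let $\varphi$ be the standard Gaussian density, and let $f_1$ be the density of $\mathcal N(\mu,1)$ conditioned on $|t|\le1/(2\mu)$. The conditioning causes negligible error, and $f_1\le(e^{1/2}+o(1))\varphi\le2\varphi$. Draw the entry from $f_1$ if its set is a hyperedge, and from $2\varphi-f_1$ otherwise. A fair bit then produces exactly the density $\varphi$. ∎

The second lemma produces regression samples with hidden signs. As in [3], a shift of the mean must be balanced by a reduction of the variance.

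**Lemma 3.4.** *Let $u\in\mathbb R^D$ be zero or a unit vector, and let $w\in\{\pm1\}^L$, both unknown. Suppose we are given*
$$W=\lambda uu^\top+G,\qquad Y=\lambda'uw^\top+G',$$
*with independent standard Gaussian matrices $G,G'$ and known $\lambda,\lambda'>0$. Let $0<\beta\le1/3$ satisfy*
$$6\beta(\sqrt D+\sqrt L)\le\lambda,\qquad3\beta\log^2n\le\lambda'^2.$$
*For any given $\xi\in[-\log n,\log n]^L$, one can generate in polynomial time independent vectors*
$$a_p\sim\mathcal N\big(\sqrt\beta\,w_p\xi_pu,\ I-\beta uu^\top\big),\qquad p=1,\dots,L,$$
*up to error $e^{-L/2}$.*

*Proof.* If $\|H\|\le1$ and $G,G_1$ are independent standard Gaussian matrices of suitable sizes, then $GH+G_1(I-H^\top H)^{1/2}$ is standard Gaussian. Given $\Theta+G$, we can therefore produce $\Theta H$ plus standard Gaussian noise.

Draw a standard Gaussian $D\times L$ matrix $A_0$. Except with probability $e^{-L/2}$, we have $\|A_0\|\le2(\sqrt D+\sqrt L)$. Put $\theta=1-\sqrt{1-3\beta}\le3\beta$. Apply the above operation to $W$ with $H=\theta A_0/\lambda$, and to $Y$ with $H=\sqrt{3\beta}\operatorname{diag}(\xi)/\lambda'$. Both choices of $H$ have norm at most one, and we obtain
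$$A_1=\theta uu^\top A_0+G_2,\qquad A_2=\sqrt{3\beta}\,uw^\top\operatorname{diag}(\xi)+G_3,$$
where $G_2,G_3$ are standard Gaussian and independent of each other and of $A_0$.

Up to the exceptional event, the columns of $(A_0-A_1+A_2)/\sqrt3$ are independent Gaussian vectors with the stated means. Their covariance is
$$\tfrac13\big((I-\theta uu^\top)^2+2I\big)=I-\beta uu^\top.\qquad∎$$

We will use independent standard Gaussian *labels* $\xi_p$. Polynomially many of these lie in $[-\log n,\log n]$ except with negligible probability. If $u=0$, the $a_p$ are then standard Gaussian and independent of the labels. If $\|u\|=1$, comparing covariances shows that $a_p$ is standard Gaussian and that, given $a_p$,
$$\frac{\xi_p}{\sqrt{1-\beta}}\sim\mathcal N\Big(\sqrt{\tfrac\beta{1-\beta}}\;w_p\langle a_p,u\rangle,\ 1\Big).\tag{3.2}$$

The third lemma multiplies two unknown means. It is a bivariate version of the Hermite kernel method of [15].

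**Lemma 3.5.** *Let $\xi\sim\mathcal N(\theta,1)$ and $\xi'\sim\mathcal N(\theta',1)$ be independent, with unknown $|\theta|,|\theta'|\le\log n$. From them one can generate in polynomial time a sample of $\mathcal N(\theta\theta'/n,1)$, up to error $n^{-J}$.*

*Proof.* The monic Hermite polynomials satisfy $\mathbb E\,\mathrm{He}_j(\xi)=\theta^j$ and
$$\varphi(y-t)=\varphi(y)\sum_{j\ge0}\frac{t^j\,\mathrm{He}_j(y)}{j!}.$$
Define
$$f(y\mid\xi,\xi')=\varphi(y)\sum_{j=0}^J\frac{\mathrm{He}_j(\xi)\,\mathrm{He}_j(\xi')\,\mathrm{He}_j(y)}{n^j\,j!}.$$
This function integrates to one in $y$. The sum lies in $[\frac12,\frac32]$ whenever $|\xi|,|\xi'|,|y|\le2\log n$.

If $|\xi|,|\xi'|\le2\log n$, we sample by rejection from the normalized restriction of $f$ to $|y|\le2\log n$. Otherwise we output a standard Gaussian. The sum is bounded by a fixed polynomial in $|\xi|,|\xi'|,|y|$. By Gaussian tail bounds, the output density is therefore within negligible $L^1$ distance of $\mathbb Ef(\cdot\mid\xi,\xi')$.

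This expectation is the expansion of $\varphi(y-t)$ for $t=\theta\theta'/n$, truncated at order $J$. By orthogonality and the Cauchy–Schwarz inequality, the remainder has $L^1$ norm at most $(\sum_{j>J}t^{2j}/j!)^{1/2}=o(n^{-J})$. ∎

### 3.3 Noisy measurements of one component

Let $s_1$ be a real number bounding the sparsity of one component. Suppose that
$$\begin{gathered}k\ge n^{18},\qquad N\ge n,\qquad s_1\ge n^{18}\sqrt N,\qquad M\ge k^2s_1^2,\\ MN<(2n)^q,\qquad m\le n^{-19}\min\{k^2N,\ ks_1\sqrt N\}.\end{gathered}\tag{3.3}$$

For an integer $s_0\le s_1$, a *random component* is a pair $(u,v)$ of independent unit vectors. Here $u$ is the normalized indicator of a uniformly random $s_0$-subset of $[M]$, and $v$ is uniform on the sphere in $\mathbb R^N$. The *weak model* consists of independent standard Gaussian vectors $a_p,b_p$ and the values
$$y_p^\circ=\rho\langle a_p,u\rangle\langle b_p,v\rangle+z_p,\qquad p=1,\dots,m+1,\tag{3.4}$$
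for one random component.

We will have to detect a bias of order $1/k$, which takes about $k^2$ copies of (3.4). Our reduction does not supply independent copies. It supplies copies that share the vectors $b_p$, and these will be enough.

A *trial* consists of vectors $b_1,\dots,b_{m+1}$ and of $Q$ *batches* $(a_p,y_p^\circ)_{p\le m+1}$.

- A trial is *null* if the $a_p$ of all batches are independent standard Gaussian vectors, independent of all $b_p$ and $y_p^\circ$.
- A trial is *planted* if it has two properties. The batches are independent and identically distributed given some random variable $\mathcal S$ that includes the $b_p$. The joint law of the $b_p$ and a single batch is within $1/(nk)$ of the weak model.

**Proposition 3.6.** *Assume (3.3). There are explicit numbers $s_0\le s_1$, $\rho\ge n/\sqrt k$ and $Q\ge nk^2$, and a polynomial-time procedure that turns the hypergraph and a guess into a list of trials, such that the following hold up to negligible error.*

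1. *In the null model, every trial is null.*
2. *In the planted model with the correct guess, given $K$, the list contains $Q$ independent planted trials.*

*Proof.* **Sizes.** Let $D=n^{d_1}$ and $D'=n^{d_2}$ be the largest powers of $n$ not exceeding $s_1^2/n^4$ and $N$, respectively. Let $L=n^{d_3}$ be the smallest power of $n$ exceeding $m$. Let $e$ be minimal with $Q:=\kappa^e\ge nk^2$, and put $s_0=\kappa^{d_1}\le\sqrt D\le s_1$.

Since $MN\le n^{2q}$, we have $d_1,d_2,d_3\le2q$ and $e\le8q+4$. Hence the four arrays of orders
$$e+2d_2,\qquad e+d_2+d_3,\qquad2e+2d_1,\qquad2e+d_1+d_3$$
are available from Lemma 3.3.

**Slices.** Let $x=\mathbf 1_K/\sqrt\kappa$. Let $O$ be the block-diagonal orthogonal matrix with a normalized Hadamard matrix on each part of $[n]$. Since $K$ meets each part once, every entry of $Ox$ is $\pm n^{-1/2}$; this use of the partition is from [3]. Thus $(Ox)^{\otimes d_3}=w/\sqrt L$ for a sign vector $w$. We apply $O$ to each of the last $d_3$ indices of the second and fourth arrays. This preserves the law of the noise.

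There is one trial for each value $t\in[n]^e$ of the first $e$ indices.

- The slices at $t$ of the first two arrays form a pair $(W,Y)$ as in Lemma 3.4, in dimension $D'$. Its hidden vector is $x^{\otimes d_2}$ if $t\in K^e$, and zero otherwise.
- For each $t'\in[n]^e$, the slices at $(t,t')$ of the last two arrays form such a pair in dimension $D$. Its hidden vector is $x^{\otimes d_1}$ if $t,t'\in K^e$, and zero otherwise.

All pairs have independent noise and the same sign vector $w$. In the null model all hidden vectors are zero.

By (3.1), a pair in dimension $D$ has $\lambda\ge n^{-1/4}\sqrt D$ and $\lambda'^2\ge n^{-1/2}\sqrt{D/L}$, and likewise for $D'$. Lemma 3.4 therefore applies in the two dimensions with
$$\beta=n^{-1}\min\{1,\sqrt{D/L}\},\qquad\beta'=n^{-1}\min\{1,\sqrt{D'/L}\}.$$
Its error is negligible because $L\ge n$.

**The shared vectors.** Fix $t$. Draw labels $\xi_p'$ and apply Lemma 3.4 to the pair in dimension $D'$. Pad the resulting vectors to length $N$ with new Gaussian entries, and apply one uniformly random orthogonal matrix to all of them. This gives the $b_p$. Let $\mathcal S=(b_p,\xi_p')_p$.

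**The batches.** The products of $e$ parts divide $[n]^e$ into $Q$ cells. Each cell has $(n/\kappa)^e$ elements, exactly one of which lies in $K^e$. Each cell will produce one batch.

For a given cell, draw labels $\xi_p$. Apply Lemma 3.4 with these same labels to the pair at every $t'$ in the cell, and concatenate the $p$-th output vectors. The concatenated vectors again have the law in Lemma 3.4. If $t\in K^e$, their hidden vector is $x^{\otimes d_1}$ in one block and zero in the others. By (3.1) and the minimality of $e$, their length is
$$(n/\kappa)^eD\le nQD\le n^3k^2\cdot s_1^2/n^4\le M.$$

Pad these vectors to length $M$ with new Gaussian entries. Then permute their coordinates by one uniformly random permutation, chosen independently for each cell. This gives the $a_p$. Finally, obtain $y_p^\circ$ by applying Lemma 3.5 to $\xi_p/\sqrt{1-\beta}$ and $\xi_p'/\sqrt{1-\beta'}$. We keep the indices $p\le m+1$.

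**Distribution.** In the null model, the $a_p$ are independent of all labels and of the $b_p$. So every trial is null.

In the planted model, condition on $K$. The $Q$ trials with $t\in K^e$ are independent. Within each of them, the batches are independent given $\mathcal S$, and the random permutations make them identically distributed. For a single batch, the permutation and the orthogonal matrix turn the two hidden vectors into a random component.

Both labels carry the same sign $w_p$ in (3.2), so this sign cancels in the product of their means. Lemma 3.5 thus gives (3.4) with
$$\rho^2=\frac{\beta\beta'}{n^2(1-\beta)(1-\beta')}.$$
The error is at most $(m+1)n^{-J}$ plus a negligible term, which is less than $1/(nk)$.

It remains to bound $\rho$. We have $D\ge s_1^2/n^5$, $D'\ge N/n$ and $L\le nm$. By (3.3), each of the numbers
$$1,\qquad\sqrt{D/L},\qquad\sqrt{D'/L},\qquad\sqrt{DD'}/L$$
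is at least $n^6/k$. Hence $\beta\beta'\ge n^4/k$ and $\rho^2\ge n^2/k$. ∎

### 3.4 Trading noise for rank

We now combine Proposition 3.6 with a hybrid argument, a standard technique from cryptography [9]. For the amplification of small advantages in planted clique problems, see also [10].

*Proof of Theorem 3.2.* Suppose the assertion fails for some algorithm, some $\delta\in(0,1)$ and parameter tuples with $\nu\to\infty$. For each such tuple, let $n$ be the power of two with $n^q\le\nu<(2n)^q$. Then $m\le n^{-20}m_*$ and $\sigma^2\ge e^{-n}$.

**Step 1: Reduction to (3.3).** The set $\mathcal M_{k,s}$ contains a linear space $U$ of dimension $k\max(s,N)$, formed by the matrices supported on a fixed $k\times N$ or $s\times k$ block. Let $X$ be uniform on the unit sphere of $U$.

Changing the sign of the component of $X$ in the kernel of the measurement map on $U$ preserves both the law of $X$ and the data. Only the orthogonal component can therefore contribute to the expected correlation, and
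$$\mathbb E\cos(\hat X,X)\le\sqrt{m/\dim U}.$$
If $m\le k(s+N)/n$, this is less than $\delta$ for large $n$, contrary to our assumption.

Hence $k(s+N)/n<m\le n^{-20}m_*$. This forces the second term of $m_*$ to exceed the first, so that
$$k(s+N)/n<m\le n^{-19}\min\{k^2N,s\sqrt N\}.$$
These inequalities and $M\ge s^2$ imply (3.3) with $s_1=s/k$.

**Step 2: The hard matrices.** Let $R=\lfloor k/n\rfloor$. With independent random components $(u_l,v_l)$, put
$$X=\sum_{l=1}^kc_lu_lv_l^\top,\qquad c_l=R^{-1/2}(1-1/R)^{(l-1)/2}.\tag{3.5}$$
Then $X\in\mathcal M_{k,s}$, and
$$1-\sum_lc_l^2=(1-1/R)^k\le e^{-n}\le\sigma^2.$$
The cross terms in $\|X\|_F^2$ belonging to different pairs of components are centered and uncorrelated, with total variance at most $2/N$. Hence $\mathbb E\|X\|_F^2\le1$, and $\frac12\le\|X\|_F\le2$ with probability $1-o(1)$. Our assumption on the algorithm now gives
$$\mathbb E\langle\tilde X,X\rangle_F\ge\delta/2-o(1)\ge\delta/3.\tag{3.6}$$

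**Step 3: The hybrids.** For $0\le j\le k$, let $\mathcal H_j$ be the law of $(a_p,b_p,y_p)_{p\le m+1}$, where
$$y_p=\sum_{l\le j}c_l\langle a_p,u_l\rangle\langle b_p,v_l\rangle+\sum_{l>j}c_l\,g_{l,p}\langle b_p,v_l\rangle+\sigma z_p$$
and the $g_{l,p}$ are new independent standard Gaussian variables.

Given such data, run the algorithm on the first $m$ samples. Let $F$ be the number
$$y_{m+1}\cdot a_{m+1}^\top\tilde Xb_{m+1},$$
truncated to $[-\Gamma,\Gamma]$ with $\Gamma=216/\delta$. The statistic $F$ can be computed from the data alone.

Under $\mathcal H_0$, the vector $a_{m+1}$ is independent of everything else, so $\mathbb EF=0$ by symmetry.

Under $\mathcal H_k$, the data follow (1.1). Given $X$ and $\tilde X$, the untruncated number has mean $\langle\tilde X,X\rangle_F$. By the Cauchy–Schwarz inequality and Gaussian fourth moments, its second moment is at most $9(\|X\|_F^2+\sigma^2)$. Truncation therefore changes its expectation by at most $18/\Gamma=\delta/12$, and (3.6) gives $\mathbb EF\ge\delta/4$.

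Consequently, for some $j\ge1$,
$$\mathbb E_{\mathcal H_j}F-\mathbb E_{\mathcal H_{j-1}}F\ge\frac\delta{4k}.\tag{3.7}$$

**Step 4: Simulation of adjacent hybrids.** Given the $b_p$ and $v_l$, the terms with $l>j$ and the noise add up to a centered Gaussian variable of variance
$$V_p=\sigma^2+\sum_{l>j}c_l^2\langle b_p,v_l\rangle^2.$$
We claim that, except with negligible probability,
$$V_p\ge Rc_j^2/384\ge c_j^2/\rho^2\qquad\text{for all }p.\tag{3.8}$$

The second inequality holds because $\rho^{-2}\le k/n^2\le2R/n$. For the first we use $(1-1/R)^R\ge1/4$ and distinguish two cases.

If $j>k-R$, then $\sigma^2\ge(1-1/R)^k\ge Rc_j^2/4$.

If $j\le k-R$, then $c_l^2\ge c_j^2/4$ for $j<l\le j+R$. Except with negligible probability, $\|b_p\|^2\ge N/2$. Given such a $b_p$, the variables $\langle b_p,v_l\rangle^2$ are independent. By the Paley–Zygmund inequality, each is at least $1/4$ with probability at least $1/12$. Since $R\ge n$, at least $R/24$ of these $R$ variables reach $1/4$, except with negligible probability. This proves (3.8).

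Now take data from the weak model. Draw $(u_l,v_l)$ for $l\ne j$ and new standard Gaussian variables $z_p'$, and form
$$y_p=\sum_{l<j}c_l\langle a_p,u_l\rangle\langle b_p,v_l\rangle+\frac{c_j}\rho\,y_p^\circ+\Big(V_p-\frac{c_j^2}{\rho^2}\Big)_+^{1/2}z_p'.\tag{3.9}$$
By (3.8), the resulting data have law $\mathcal H_j$ up to negligible error. The unknown component of the weak model plays the role of $(u_j,v_j)$. Let $F^+$ be the statistic $F$ of these data.

Next replace all $a_p$ by new standard Gaussian vectors, keep $b_p$ and $y_p^\circ$, and repeat the construction. The old values $\langle a_p,u\rangle$ inside $y_p^\circ$ now play the role of $g_{j,p}$. The data therefore have law $\mathcal H_{j-1}$ up to negligible error. Let $F^-$ be their statistic.

**Step 5: The test.** Given the hypergraph, run through:

- all parameter tuples that satisfy (3.3) with $s_1=s/k$;
- all guesses;
- all trials from Proposition 3.6;
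- all $j\le k$.

There are polynomially many combinations. For each of them, compute $F^+-F^-$ on every batch, using independent randomness, and average over the $Q$ batches. Answer "planted" if some average is at least $\delta/(16k)$.

In a null trial, condition on all $b_p$ and $y_p^\circ$. Replacing the $a_p$ does not change their law. The $Q$ differences are therefore independent, centered and bounded by $2\Gamma$. Since $Q\ge nk^2$, Hoeffding's inequality shows that their average reaches $\delta/(16k)$ with probability $e^{-\Omega(n)}$. By a union bound, the test has negligible error in the null model.

In the planted model, condition on $K$. Consider the tuple on which the algorithm succeeds, the correct guess and the index $j$ from (3.7). For a planted trial put $\eta=\mathbb E[F^+-F^-\mid\mathcal S]$. By (3.7) and Step 4,
$$\mathbb E\eta\ge\frac\delta{4k}-O\Big(\frac\Gamma{nk}\Big)\ge\frac\delta{5k}.$$
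Since $|\eta|\le2\Gamma$, the event $\eta\ge\delta/(8k)$ has probability $\Omega(1/k)$. On this event, Hoeffding's inequality given $\mathcal S$ shows that the average reaches $\delta/(16k)$ with probability $1-e^{-\Omega(n)}$.

There are $Q\ge nk^2$ independent planted trials, so the test answers "planted" with probability $1-o(1)$. This contradicts Conjecture 3.1. ∎

**Remark 3.7.** The decay of the weights in (3.5) is needed only to reach very small noise. If $\sigma=\nu^{-c}$, we may take $c_l=k^{-1/2}$ for all $l$. Then $V_p\ge\sigma^2\ge1/(2n)\ge c_j^2/\rho^2$, and the rest of the proof is unchanged.

**Remark 3.8.** Theorem 3.2 does not cover algorithms that need exact data and fail at noise level $\exp(-\nu^c)$. We do not claim that $m_*$ is the threshold when $M<s^2$. For $k=\nu^{o(1)}$, the theorem says no more than dimension counting, in agreement with Corollary 2.3.

## 4 Blind demixing with sparse channels

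Suppose that $k$ users transmit at once and the receiver observes a noisy version of
$$\sum_{l=1}^k(B_lu_l)*(C_lv_l)\in\mathbb C^m,$$
where $*$ is circular convolution. If the channels lie in known subspaces, Jung, Krahmer and Stöger [12] showed, under coherence assumptions, that a convex program succeeds with $m$ linear in $k$ up to logarithms.

We consider $s$-sparse vectors $u_l\in\mathbb C^M$ with unknown supports, and messages $v_l\in\mathbb C^N$. The matrices $B_l$ and $C_l$ have independent standard complex Gaussian entries, and $k$ is now arbitrary. After a unitary Fourier transform and division by $\sqrt m$, the data take the form
$$y_p=\sum_{l=1}^k(a_{l,p}^\top u_l)(b_{l,p}^\top v_l)+\sigma z_p,\tag{4.1}$$
with independent standard complex Gaussian vectors and noise. These are rank-one measurements of the block-diagonal matrix $X$ with blocks $u_lv_l^\top$. We define $\cos(\hat X,X)$ using the real part of the inner product.

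**Theorem 4.1.** *Assume Conjecture 3.1. For every $\varepsilon>0$ there is $c>0$ with the following property. Fix a randomized polynomial-time algorithm and $\delta>0$. If $\nu=MN$ is sufficiently large, $M\ge k^2s^2$, $\sigma=\exp(-\nu^c)$ and*
$$m\le\nu^{-\varepsilon}\big(k(s+N)+\min\{k^2N,\ ks\sqrt N\}\big),$$
*then there are $s$-sparse vectors $u_l$ and messages $v_l$ with $\frac12\le\|X\|_F\le2$ for which the output on the data (4.1) satisfies $\mathbb E\cos(\hat X,X)\le\delta$.*

*Proof.* We follow the proof of Theorem 3.2. Fixing all $u_l$, or fixing all $v_l$ and the supports, gives a complex linear space of admissible matrices of dimension $k\max(s,N)$. Step 1 therefore leads to (3.3) with $s_1=s$.

We need a complex version of the weak model. Run the construction in Proposition 3.6 twice, using eight arrays and independent labels, but the same permutations and orthogonal matrices. Use the two outputs, divided by $\sqrt2$, as the real and imaginary parts of $a_p$ and $b_p$. Both runs have the same real vectors $u,v$ and the same signs $w$.

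For each $p$ there are now two rescaled labels with means $\theta_1,\theta_2$ belonging to $a_p$, and two with means $\theta_1',\theta_2'$ belonging to $b_p$. Split each rescaled label $\xi$ into the independent pair $(\xi\pm g)/\sqrt2$, where $g$ is a new standard Gaussian variable. Lemma 3.5 then gives four independent variables
$$y_{\alpha\alpha'}\sim\mathcal N\big(\theta_\alpha\theta'_{\alpha'}/(2n),1\big),\qquad\alpha,\alpha'\in\{1,2\},$$
up to error $4n^{-J}$. Hence
$$y_p^\circ=\tfrac12\big(y_{11}-y_{22}+\mathrm i(y_{12}+y_{21})\big)=\tfrac\rho2(a_p^\top u)(b_p^\top v)+z_p$$
with standard complex Gaussian noise. Proposition 3.6 thus holds for complex measurements with $\rho/2$ in place of $\rho$.

In Step 2, place $c_lu_lv_l^\top$ in the $l$-th diagonal block, so that $\|X\|_F^2=\sum_lc_l^2$.

In Step 3, give each user its own measurement vectors and take the $g_{l,p}$ complex. Define $F$ by truncating the real part of $\overline{y_{m+1}}\,a_{m+1}^\top\tilde Xb_{m+1}$, where $a_{m+1}$ and $b_{m+1}$ concatenate the vectors of all users. The same moment bounds hold.

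In Step 4, the batch supplies the vectors of user $j$, and those of the other users are drawn anew. The variables $|b_{l,p}^\top v_l|^2$ in $V_p$ are independent standard exponential variables, so the first inequality in (3.8) remains true. The second also holds with $\rho/2$ in place of $\rho$. We can therefore use (3.9) with complex $z_p'$.

Step 5 is unchanged. ∎

For $k\sqrt N\le s\le N$, the unknowns have order $kN$ degrees of freedom, while Theorem 4.1 requires about $k^2N$ measurements. Under its assumptions, the linear dependence on the number of users is thus lost when the channel supports are unknown. The proof uses that the dictionaries $B_l$ are Gaussian, and it does not cover channels that are sparse in the standard basis.
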